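# Sequential Importance Sampling for Perfect Matchings with Arbitrary Interval Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the weights produced by sequential importance sampling of perfect matchings. Tsao proved that the logarithm of the weight is asymptotically normal for band graphs with fixed bandwidths. That theorem is extended here to every bipartite graph defined by interval restrictions, with a Berry–Esseen bound whose dependence on the interval length is optimal up to logarithms. For band graphs with arbitrary bandwidths, the orders of the mean and variance are found, together with a necessary and sufficient condition for normality. The proofs rest on a coupling under which two random matchings always use the same set of vertices, up to one exchange.

## 1. Introduction

Sequential importance sampling estimates the number of perfect matchings of a graph by building random matchings one edge at a time and averaging the reciprocals of their probabilities. By a theorem of Chatterjee and Diaconis [4], the number of samples required is governed by the mean and the fluctuations of the logarithm of the weight. Limit theorems for this quantity have been proved for bands of fixed width. The aim of this work is to remove both the band structure and the bound on the width.

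The rest of this section fixes notation. Section 2 reviews earlier work and Section 3 states the results. Sections 4 and 5 treat general intervals and bands, respectively. Section 6 lists open problems, and Section 7 contains the deferred proofs.

### 1.1. Bipartite matchings

Let $G$ be a bipartite graph with $n$ *rows* and $n$ *columns*, whose set $\mathcal M(G)$ of perfect matchings is nonempty. A perfect matching is written as a permutation $\pi$ from rows to columns, and $\tau=\pi^{-1}$. Unless stated otherwise, $\pi$ has the uniform distribution $\nu$ on $\mathcal M(G)$.

### 1.2. Restricted permutations

The graph is *convex* if the neighbors of each column $j$ form an interval of rows $[r_j,d_j]$. Throughout, $\Delta\ge2$ is an upper bound on the number of rows in these intervals. Monotone graphs are the special case in which $r_j$ and $d_j$ are both nondecreasing. The *type-$(s,t)$ graph* is the monotone graph in which row $i$ is adjacent to column $j$ when $-s\le j-i\le t$.

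### 1.3. Importance sampling

The algorithm is the top-down sampler studied in [6, 8, 19].

**Algorithm 1.1.** For $i=1,\dots,n$:

- Let $J_i$ be the set of columns that can be given to row $i$ so that the partial matching still extends to a perfect matching.
- Choose $\pi(i)$ uniformly from $J_i$.

The output has law $\mu(\pi)=\prod_i|J_i|^{-1}$. Independent outputs $\pi_1,\dots,\pi_N$ give the unbiased estimate $I_N=N^{-1}\sum_k\mu(\pi_k)^{-1}$ of $|\mathcal M(G)|$. Put
$$\rho=\frac{d\nu}{d\mu},\qquad L=\mathbb E_\nu\log\rho,\qquad \sigma^2=\operatorname{Var}_\nu\log\rho .$$
For a nonconstant random variable $W$, write
$$\mathcal D(W)=\sup_x\Big|\mathbb P\big(W-\mathbb EW\le x\sqrt{\operatorname{Var}W}\big)-\Phi(x)\Big|,$$
where $\Phi$ is the standard normal distribution function. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ always refer to absolute constants.

## 2. Related work

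Interval restrictions arise in permutation tests for truncated data (Efron and Petrosian [11]). Diaconis, Graham and Holmes [7] called for limit theorems in this setting and proposed the switch chain for sampling. That chain mixes rapidly for bounded intervals [2] and for monotone graphs, but it can take exponential time on convex graphs [10]. Liu and Meng [16] showed that exact counting is #P-complete already for monotone graphs.

For Algorithm 1.1, Chung, Diaconis and Graham [6] computed the asymptotics of $L$ and $\sigma^2$ for types $(s,1)$ and $(2,2)$. Diaconis and Kolesnik [8] proved central limit theorems for Fibonacci and related graphs, and also considered other row orders. The closest result is the main theorem of Tsao [19]: for fixed $s,t$, the mean and variance of $\log\rho$ are asymptotically linear in $n$, and $\log\rho$ is asymptotically normal. It gives no rate, and its constants are computed only for seven pairs $(s,t)$. Tsao asks whether the analysis extends to monotone graphs. For dense graphs, Alimohammadi, Diaconis, Roghani and Saberi [1] prove polynomial sample size bounds for a scaled version of the algorithm.

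Several known ideas are used below. Viewing a matching as an inhomogeneous Markov chain and bounding its maximal correlations follows [19], which applies a theorem of Peligrad [17]. Lemma 4.1 is proved by superposing two matchings, as in Kuo [15], and exchanging tails of paths, in the spirit of Fomin [12]. The resulting coupling resembles the stochastic covering of Pemantle and Peres [18]. Proposition 4.3 combines path coupling [3] with an eigenfunction argument of Chen [5]. Proposition 4.4 is an instance of Nagaev's operator method; see [14] for an $L^p$ version and [9, 13] for inhomogeneous chains. The main new ingredients are Lemma 4.1 and Proposition 4.2.

## 3. Results

The first theorem requires nothing of the graph beyond convexity.

**Theorem 3.1.** *For every convex graph with $\sigma>0$,*
$$\mathcal D(\log\rho)\le \frac{C\,\Delta\log^3\Delta}{\sigma}\qquad\text{and}\qquad \sigma^2\le C\,L\,\Delta\log^2\Delta .$$

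Thus $\log\rho$ is asymptotically normal along any sequence of convex graphs with $\sigma/(\Delta\log^3\Delta)\to\infty$. The intervals may be irregular, nested and of growing length. Example 4.6 shows that $\Delta\log^3\Delta$ cannot be replaced by $o(\Delta)$.

For bands, the condition can be made exact. Let $1\le s\le n-2$ and $1\le t\le n-1$. Larger $s$ gives $\rho\equiv1$, and larger $t$ gives no new graph. Define
$$w=\min(s,t),\qquad \gamma=\Big(\frac t{t+1}\Big)^s,\qquad \Lambda=\frac{(n-s)\gamma}{w}.$$

**Theorem 3.2.** *For the type-$(s,t)$ graph, the following hold uniformly in $n,s,t$.*

1. *$\sigma^2\asymp\Lambda\log^2\min(t+1,n-s)$.*
2. *If $n\ge3s$, then $L\asymp n\gamma\log(2+t/s)$.*
3. *$\mathcal D(\log\rho)\lesssim\Lambda^{-1/2}$. If $t\le s$, then $\mathcal D(\log\rho)\asymp\min(1,\Lambda^{-1/2})$.*
4. *Along any sequence of triples $(n,s,t)$, $\log\rho$ is asymptotically normal if and only if $\Lambda\to\infty$.*

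For fixed $s,t$, this adds the rate $n^{-1/2}$ to the central limit theorem of [19]. It also determines the limits of $L/n$ and $\sigma^2/n$ up to absolute factors for every pair. For $t=1$, normality holds exactly when $\log_2n-s\to\infty$. For fixed $s$, it holds however $t$ varies.

### 3.1. Sample size

The limit theorems give the shape of the transition near $e^L$ samples found in [4].

**Corollary 3.3.** *Consider convex graphs with $\sigma/(\Delta\log^3\Delta)\to\infty$, or type-$(s,t)$ graphs with $\Lambda\to\infty$. If $(\log N-L)/\sigma\to x$, then $I_N/|\mathcal M(G)|\to\Phi(x)$ in probability.*

## 4. Interval restrictions as Markov chains

Let $G$ be convex and put $S_i=\{\pi(1),\dots,\pi(i)\}$. Given $S_i$, the restrictions of $\pi$ to rows $\le i$ and to rows $>i$ are independent and uniform. Hence $S_0,\dots,S_n$ is a Markov chain.

A set $S$ of $i$ columns is *feasible* at time $i$ if $r_j\le i$ for all $j\in S$, and the rows $>i$ can be matched to the columns outside $S$. The chain can be started from any feasible state by choosing such a completion uniformly.

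An unused column $j$ is *available* at row $i$ if $r_j\le i$. Available columns must be matched within rows $i,\dots,i+\Delta-1$. They are therefore adjacent to row $i$, and there are at most $\Delta$ of them. In particular, feasible states at the same time satisfy $|S\setminus S'|\le\Delta$. They are called *neighbors* if $|S\setminus S'|=1$.

### 4.1. A coupling of neighboring states

Order the columns by $d_j$, breaking ties by index, and write $\prec$ for this order. Consider two copies of the chain in neighboring states just before row $i$. Name them $A$ and $B$ so that their available sets are $V\cup\{a\}$ and $V\cup\{b\}$ with $a\prec b$. The column $b$ is the *leader*.

Let $\alpha_j$ and $\beta_j$ be the probabilities that $A$ and $B$ give column $j$ to row $i$. Summing over available columns, put
$$T_A=\sum_{j\succ b}\alpha_j,\qquad T_B=\sum_{j\succeq b}\beta_j .$$

**Lemma 4.1.** *For every $c\in V$, $\ \alpha_c\le\beta_c$ and $\alpha_cT_B\ge\beta_cT_A$.*

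The proof is in Section 7.1. By the first inequality, row $i$ can be coupled as follows.

- With probability $\alpha_c$, both copies take $c\in V$.
- With probability $\beta_b$, $A$ takes $a$ and $B$ takes $b$. The copies *meet*, and they move together from then on.
- With probability $\delta_c=\beta_c-\alpha_c$, $A$ takes $a$ and $B$ takes $c\in V$.

After the third move the states are still neighbors, with $c$ available only to $A$ and $b$ only to $B$. If $c\succ b$, then $c$ becomes the leader and the copies exchange names. Given the joint history, the future of each copy is always a uniform completion of its state.

A *phase* is a maximal run of rows with the same leader. It ends with a meeting or a change of leader, and it contains at most $\Delta$ rows. The conditional probability that it ends at row $i$ is
$$\kappa=\beta_b+\sum_{c\succ b}\delta_c=T_B-T_A .$$
When $T_B>0$, the second inequality of Lemma 4.1 reads
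$$\delta_c\le\kappa\,\beta_c/T_B. \tag{4.1}$$

**Proposition 4.2.** *From any two neighboring feasible states, the number $\mathcal N$ of phases satisfies $\mathbb E\mathcal N\le\log\Delta+C$.*

*Proof.* The idea is that a phase has a good chance of ending in a meeting unless a certain set of columns has grown by a large factor, and this set never has more than $\Delta$ elements.

For a row $i$ with leader $b$, let $\tau_B$ be the matching eventually produced by the copy named $B$ at that row. Define
$$\Gamma_i=\{j\succeq b:\ r_j\le i\le\tau_B(j)\le d_b\}.$$
This set contains $b$, and each of its members is adjacent to all of $[i,d_b]$. Permuting its members therefore gives another completion with the same set $\Gamma_i$. Consequently:

> **(E)** Given the history before row $i$ and the sets $\Gamma_i$ and $\tau_B(\Gamma_i)$, the bijection $\tau_B$ between these sets is uniform.

If phase $l$ starts at row $i$ with the pair $a\prec b$, set
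$$u_l=|\Gamma_i|,\qquad g_l=|\{j\in\Gamma_i:\tau_B(j)\le d_a\}|,\qquad \hat g_l=\max(g_l,1).$$

*Step 1: the chance of meeting.* Let $Z_A,Z_B$ be the numbers of completions of the two copies before row $i$, and put $q_i=Z_A/Z_B$. Renaming $a$ as $b$ identifies the completions of $A$ with the completions of $B$ having $\tau_B(b)\le d_a$. By (E), at the first row $i$ of phase $l$,
$$q_i=\mathbb E[g_l/u_l\mid\text{history}].$$

Until $A$ takes this column $a$, the copies make identical choices. A common choice $c$ has probability $\alpha_c$ and multiplies $1/q$ by $\beta_c/\alpha_c$. Hence $1/q$, set to zero once $a$ is taken, is a nonnegative supermartingale. With probability at least $1/2$ it never exceeds $2/q_i$.

If $A$ takes $a$ at row $i'$, the copies meet there with conditional probability $\beta_b/\alpha_a=q_{i'}$. Thus phase $l$ ends in a meeting with conditional probability at least $q_i/4$. Only one phase ends in a meeting, so
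$$\mathbb E\sum_{l\le\mathcal N}g_l/u_l\le4. \tag{4.2}$$

*Step 2: a change of leader.* Suppose that phase $l$ ends at row $i$, with $c$ replacing $b$ as leader. Then $c\in\Gamma_i$. Put
$$u_l'=|\Gamma_i|,\qquad R_l=|\{j\in\Gamma_i:j\succeq c\}|.$$
The $R_l-1$ members of $\Gamma_i$ that follow $c$ in the order $\prec$ are available to both copies at row $i+1$. The copy holding $b$ uses all of them by row $d_b$. The states at time $d_b$ are neighbors or equal, so the other copy uses all but at most one of them by then. Phase $l+1$ starts with the pair $b\prec c$, and therefore
$$g_{l+1}\ge R_l-2,\qquad \hat g_{l+1}\ge R_l/3. \tag{4.3}$$

*Step 3: three expectations.* If $U$ is uniform on $\{1,\dots,k\}$, then $\mathbb E\log(k/U)\le1$.

Among the $u_l$ columns counted at the start of phase $l$, those with $\tau_B(j)\ge\tau_B(b)$ are still counted by $u_l'$. By (E), their number is uniform on $\{1,\dots,u_l\}$. Hence
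$$\mathbb E\sum_{l<\mathcal N}\log(u_l/u_l')\le\mathbb E\mathcal N. \tag{4.4}$$

Next, condition on the history before a row $i$ with $T_B>0$; the leader cannot change at other rows. Let $F$ be a nonnegative function of the completion of $B$. By (4.1),
$$\mathbb E[F;\text{ leader changes at }i]=\sum_{c\succ b}\delta_c\,\mathbb E[F\mid B\text{ takes }c]\le\kappa\,\mathbb E[F\mid B\text{ takes a column}\succeq b].$$
Under the last conditioning, (E) says that the column taken is uniform in $\Gamma_i$. Take $F=\log(|\Gamma_i|/R)$, where $R$ is the rank of that column from the top of $\Gamma_i$. The sum of $\kappa$ over rows has mean $\mathbb E\mathcal N$, so
$$\mathbb E\sum_{l<\mathcal N}\log(u_l'/R_l)\le\mathbb E\mathcal N. \tag{4.5}$$

Finally, by (E), $B$ takes one of the top two members of $\Gamma_i$ at row $i$ with conditional probability at most $2\beta_b$. This is twice the probability of meeting at that row. Thus the expected number of $l<\mathcal N$ with $R_l\le2$ is at most $2$. By (4.3), the expected number of phases with $g_l=0$ is at most $3$. Together with (4.2), this gives
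$$\mathbb E\sum_{l\le\mathcal N}\hat g_l/u_l\le7. \tag{4.6}$$

*Step 4: conclusion.* By (4.3) and $u_{\mathcal N}\le\Delta$,
$$\sum_{l\le\mathcal N}\log\frac{u_l}{\hat g_l}\le\log\Delta+\sum_{l<\mathcal N}\Big(\log3+\log\frac{u_l}{u_l'}+\log\frac{u_l'}{R_l}\Big).$$
Apply $\log(1/x)\ge5-e^5x$ on the left and take expectations. By (4.4)–(4.6),
$$5\,\mathbb E\mathcal N-7e^5\le\log\Delta+(2+\log3)\,\mathbb E\mathcal N .$$
Since $2+\log3<4$, the proposition follows. ∎

### 4.2. Decay of correlations

Call an integer $m$ a *coupling length* if any two neighboring feasible states meet within $m$ rows with probability at least $1/2$. By Proposition 4.2 and Markov's inequality, every convex graph has a coupling length
$$m\le C\Delta\log\Delta. \tag{4.7}$$
Write $\operatorname{Cor}(X,Y)$ for the maximal correlation between a function of $X$ and a function of $Y$.

**Proposition 4.3.** *Let $m$ be a coupling length, let $i\le i'$, and put $\eta=2^{-\lfloor(i'-i)/m\rfloor}$. The laws at time $i'$ of chains started from feasible states $S,S'$ at time $i$ have a coupling with $\mathbb E|S_{i'}\setminus S'_{i'}|\le\eta|S\setminus S'|$. Moreover, $\operatorname{Cor}(S_i,S_{i'})\le\sqrt\eta$.*

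*Proof.* For neighbors, iterate the definition of $m$. In general, the complements of $S$ and $S'$ are bases of the transversal matroid of the rows $>i$. Basis exchange joins $S$ to $S'$ by $|S\setminus S'|$ steps between neighboring feasible states. Composing the couplings proves the first claim.

Let $Pf=\mathbb E[f(S_{i'})\mid S_i]$. The first claim gives $\operatorname{Lip}(Pf)\le\eta\operatorname{Lip}(f)$ for the metric $|S\setminus S'|$. Reversing the rows gives another convex graph, whose states are the complements of the $S_i$. Hence the adjoint satisfies $\operatorname{Lip}(P^*f)\le\operatorname{Lip}(f)$.

If $\operatorname{Cor}(S_i,S_{i'})^2$ is nonzero, it is an eigenvalue of $P^*P$ with a nonconstant eigenfunction. Comparing Lipschitz constants shows that it is at most $\eta$. ∎

### 4.3. Central limit theorem

The following estimate is proved in Section 7.2.

**Proposition 4.4.** *There is an absolute $\eta_0>0$ with the following property. Let $(S_i)$ be a finite-state Markov chain, and let $0=i_0<\dots<i_k=n$ satisfy $\operatorname{Cor}(S_{i_{l-1}},S_{i_l})\le\eta_0$ for all $l$. Let $Y_l$ be a centered function of $(S_{i_{l-1}},\dots,S_{i_l})$, and suppose that $v^2=\operatorname{Var}\sum_lY_l>0$. If*
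$$\max_l\|Y_l\|_3\le K\qquad\text{and}\qquad\sum_l\mathbb E|Y_l|^3\le Kv^2,$$
*then $\mathcal D(\sum_lY_l)\le CK/v$.*

By Proposition 4.3, the correlation hypothesis holds for blocks with lengths between $C_0m$ and $2C_0m$, where $C_0$ is a large absolute constant. If $n<C_0m$, a single block will do, since $S_0$ and $S_n$ are deterministic.

The next theorem covers $\log\rho$ and also linear statistics $\sum_if(i,\pi(i))$.

**Theorem 4.5.** *On a convex graph, let $W=\sum_if_i(S_{i-1},S_i)$ be nonconstant, with $|f_i|\le1$. Then $\mathcal D(W)\le C\Delta\log^2\Delta/\sqrt{\operatorname{Var}W}$.*

*Proof.* Let $\phi_i(S)=\mathbb E[\sum_{i'>i}f_{i'}\mid S_i=S]$. By Proposition 4.3, the oscillation of $\phi_i$ is at most
$$2\sum_{r\ge0}\min\big(1,\Delta2^{-\lfloor r/m\rfloor}\big)\lesssim m\log\Delta .$$
For the blocks above, the martingale differences of $W$ are
$$Y_l=\sum_{i_{l-1}<i\le i_l}f_i+\phi_{i_l}(S_{i_l})-\phi_{i_{l-1}}(S_{i_{l-1}}).$$
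They are centered and have oscillation at most $K=Cm\log\Delta$, so $|Y_l|\le K$. They are orthogonal, so $\sum_l\mathbb E|Y_l|^3\le K\operatorname{Var}W$. Apply Proposition 4.4 and (4.7). ∎

*Proof of Theorem 3.1.* Up to a constant, $\log\rho=\sum_i\log|J_i|$. The set $J_i$ is determined by $S_{i-1}$ and has at most $\Delta$ elements. Theorem 4.5 gives the first bound.

For the second, write $\log\rho=\sum_i\psi_i$, where $\psi_i$ is the logarithm of the ratio of the transition probabilities from $S_{i-1}$ to $S_i$ under $\nu$ and $\mu$. Suppose that $|J_i|\le k$ always, with $k\ge2$. Then this ratio lies in $[0,k]$, and on that interval
$$x\log^2x\lesssim(\log k)(x\log x-x+1).$$
Averaging over the uniform choice from $J_i$ gives $\mathbb E\psi_i^2\lesssim(\log k)\,\mathbb E\psi_i$. Summing covariances with Proposition 4.3 then yields
$$\sigma^2\lesssim m\sum_i\mathbb E\psi_i^2\lesssim m(\log k)L. \tag{4.8}$$
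Take $k=\Delta$ and use (4.7). ∎

**Example 4.6.** Let $n=\Delta=2k$. Give $k$ columns the interval $[1,k+1]$ and $k$ columns the interval $[1,2k]$. Exactly one of the first $k+1$ rows takes a long column. Call it row $k+1-r$; by symmetry, $r$ is uniform on $\{0,\dots,k\}$. The next $r$ rows must take short columns, and every other row may take any unused column. Hence
$$\log\rho=\text{const}-\log\binom{k-1+r}{r}.$$
By Stirling's formula, the last logarithm divided by $k$ is bounded and converges in law to $(1+U)\log(1+U)-U\log U$, with $U$ uniform on $[0,1]$. Thus $\sigma\asymp\Delta$, while $\mathcal D(\log\rho)$ stays bounded away from zero.

## 5. Analysis of moments

This section proves Theorem 3.2. Put $X_i=\mathbb I\{\pi(i)=i-s\}$, $p_i=\mathbb EX_i$ and $k_i=\min(t+1,n-i+1)$.

There are $k_i$ available columns at row $i$. If column $i-s$ is among them, it is forced. Otherwise every choice can be completed by matching the remaining columns in increasing order. Therefore, as in [19],
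$$\log\rho=H-\sum_{i>s}X_i\log k_i,\qquad H=\log\frac{\prod_ik_i}{|\mathcal M(G)|}. \tag{5.1}$$

Exchanging the rows of two columns proves the following facts.

- **(F)** Given the rows before $i$, the probabilities of the $k_i$ available columns are nonincreasing in the column index. In particular, $\pi(i)=i+t$ has conditional probability at most $1/(t+1)$.
- **(B)** Given the rows after $i$, there are $\min(s+1,i)$ unused columns adjacent to $i$, and their probabilities are nondecreasing. In particular, $X_i=1$ has conditional probability at most $1/(s+1)$.

Let rows $u$ and $u+1$ be adjacent to column $j$. If $\tau(j)=u$, these rows can exchange columns unless $\pi(u+1)=u+1+t$. This observation and its mirror image give
$$\mathbb P(\tau(j)=u+1)\ge\tfrac t{t+1}\mathbb P(\tau(j)=u),\qquad \mathbb P(\tau(j)=u)\ge\tfrac s{s+1}\mathbb P(\tau(j)=u+1). \tag{5.2}$$

If $\tau(j)\ge j+r$, then at least $r$ larger columns are used before $j$. By (F), whenever a column $\ge j$ is chosen while $j$ is unused, it is $j$ with probability at least $1/(t+1)$. Together with the mirror argument, this gives
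$$\mathbb P(\tau(j)\ge j+r)\le\big(\tfrac t{t+1}\big)^r,\qquad \mathbb P(\tau(j)\le j-r)\le\big(\tfrac s{s+1}\big)^r. \tag{5.3}$$

**Lemma 5.1.** *For $s<i\le n$, $\ p_i\asymp\gamma/w$. Hence $\sum_ip_i\asymp\Lambda$.*

*Proof.* Let $j=i-s$. By (5.3) and the band restriction, $\mathbb P(|\tau(j)-j|\le w)\ge1/2$. So some row within distance $w$ of $j$ receives $j$ with probability at least $1/(4w+2)$. Applying the first inequality of (5.2) at most $s+w$ times gives $p_i\ge\gamma/(e(4w+2))$.

If $s\le t$, the upper bound follows from (B) and $\gamma\ge1/e$. If $s>t$, then (5.2) and (5.3) give $(t+1)p_i/e\le\mathbb P(\tau(j)\ge j+s-t)\le e\gamma$. ∎

**Lemma 5.2.** *If $t\le s$, there is a coupling length $m\lesssim t$.*

*Proof.* It suffices to show that neighbors at time $i_0$ meet within $5t$ rows with probability $\gtrsim1$. This is trivial if $i_0+5t>n$. Otherwise fix one of the copies. For $i_0+2t<i\le i_0+3t$, let $y_i$ be its conditional probability of taking column $i+t$ at row $i$, given the past. By (F), $\sum_iy_i\le1$.

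Fact (F) holds for this copy, as does the first bound in (5.3) for columns $j>i_0+t$. To obtain a version of (B), condition on the rows after a row $u>i_0+2t$. Then $u-i_0$ columns remain. The initial state is an $i_0$-subset of $[1,i_0+t]$, so at most $\max(t,u-s-1-i_0)$ of the remaining columns are smaller than $u-s$. At least $t+1$ are therefore adjacent to $u$, and $X_u=1$ has conditional probability at most $1/(t+1)$. For such $u$, the second inequality of (5.2) thus holds with the factor $t/(t+1)$.

Column $i+t$ is used in rows $i,\dots,i+2t$ with probability at least $1/2$. It follows that $\mathbb Ey_i\ge e^{-2}/(4t+2)$, and so $\mathbb E\sum_iy_i\ge e^{-2}/6$.

If the copies have not met before row $i$, then $i+t\in V$. By (F) and Lemma 4.1, $\beta_b\ge\beta_{i+t}\ge\alpha_{i+t}$. Hence they meet at row $i$ with conditional probability at least $y_i$. The probability $p$ of meeting by row $i_0+3t$ therefore satisfies
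$$p\ge\mathbb E\Big[\sum_iy_i;\text{ no meeting by row }i_0+3t\Big]\ge e^{-2}/6-p. \qquad\blacksquare$$

Reversing the rows and columns interchanges $s$ and $t$ and preserves maximal correlations. Thus, for all $s$ and $t$, the correlation bound of Proposition 4.3 and the estimate (4.8) hold with $m\lesssim w$.

### 5.1. Variance and normal approximation

Let $D=\log\min(t+1,n-s)$, so that $\log k_i\le D$ for $i>s$.

*Lower bound on the variance.* Group the rows into consecutive pairs. Condition on the unordered pair of columns given to each pair of rows, and on the columns of any unpaired rows. The orders within the pairs are then independent and uniform among those allowed.

If a pair $(i-1,i)$ has $X_i=1$ and $X_{i-1}=0$, the opposite order is allowed and makes both indicators zero. Such a pair contributes $\frac14\log^2k_i$ to the conditional variance of (5.1). By (B), this event has probability at least $p_i/2$. Averaging over the two possible pairings and using Lemma 5.1,
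$$\sigma^2\ge\frac1{16}\sum_{i>s}p_i\log^2k_i\gtrsim\frac\gamma w\sum_{r=1}^{n-s}\log^2\min(t+1,r)\gtrsim\Lambda D^2 .$$

*Upper bounds.* Use the blocks of Section 4.3, which now have $O(w)$ rows. Let $\theta_l$ be the sum of the $X_i$ over block $l$, and let $Y_l$ be the centered contribution of that block to (5.1).

By (B), a product of $r$ distinct indicators with largest index $i$ has mean at most $p_i(s+1)^{1-r}$. Since $w\le s$, it follows that $\mathbb E\theta_l^3\lesssim\mathbb E\theta_l\lesssim1$. Hence
$$\|Y_l\|_3\lesssim D,\qquad\sum_l\mathbb EY_l^2\lesssim\Lambda D^2,\qquad\sum_l\mathbb E|Y_l|^3\lesssim\Lambda D^3 .$$
Correlations between blocks decay geometrically, so $\sigma^2\lesssim\Lambda D^2$. This proves part 1. Proposition 4.4 with $K=CD$ now gives $\mathcal D(\log\rho)\lesssim\Lambda^{-1/2}$.

*Obstructions to normality.* An atom of mass $p$ forces $\mathcal D\ge p/2$.

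Suppose that $t\le s$. By (B), the last $t$ indicators all vanish with probability at least $1/e$. On that event, $\log\rho\in H+\mathbb Z\log(t+1)$. By Chebyshev's inequality, mass at least $1/e-1/4$ lies on the points of this lattice within $2\sigma$ of $L$. There are at most $1+C\sqrt\Lambda$ such points, which proves part 3.

If $s\le t$, then by (B) all the indicators vanish with probability at least $e^{-(n-s)/s}\ge e^{-e\Lambda}$. In both cases $\mathcal D(\log\rho)$ is bounded away from zero when $\Lambda$ is bounded. This proves part 4.

### 5.2. The mean

Assume that $n\ge3s$, and put $E=n\gamma\log(2+t/s)$. The first step is to show that $H\asymp E$.

Let $G_j$ be obtained from $G$ by extending the intervals of all columns $>j$ to end at row $n$. Then $|\mathcal M(G_0)|=\prod_ik_i$ and $G_{n-s}=G$. If $x_j$ is the probability in $G_{j-1}$ that $\tau(j)>j+s$, then
$$H=-\sum_{j\le n-s}\log(1-x_j).$$
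Fact (F) and the first inequalities of (5.2) and (5.3) hold in all these graphs. In particular, $x_j\le\gamma$. For $t\le s$, $\gamma\le1/2$. For $t>s$, $\gamma\ge1/e$ and $1-\gamma\ge s/(s+t)$. In either case $H\lesssim E$.

In $G_j$, fact (B) holds for all rows $\le j+s$. The proof of the lower bound in Lemma 5.1 therefore applies to column $j$, and $\tau(j)=j+s$ has probability $\gtrsim\gamma/w$ in $G_j$. The uniform law for $G_j$ is that for $G_{j-1}$ conditioned on $\tau(j)\le j+s$. For $j\le n/3$, applying (5.2) in $G_{j-1}$ gives
$$\frac{x_j}{1-x_j}\gtrsim\frac\gamma w\sum_{r=1}^{n-j-s}\Big(\frac t{t+1}\Big)^r\gtrsim\frac{\gamma t}w ,$$
because $n-j-s\ge n/3\ge t/3$. Thus $H\gtrsim n\log(1+\gamma t/w)\gtrsim E$.

By (5.1), $L\le H\lesssim E$. Lemma 5.1 and the inequality $t+1\le(w+1)(2+t/s)$ give
$$H-L\lesssim\frac{n\gamma\log(t+1)}w\lesssim E\,\frac{\log(w+1)}w .$$
Hence $L\gtrsim E$ when $w$ exceeds a suitable absolute constant. For smaller $w$, (4.8) with $k=t+1$ and part 1 give
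$$L\gtrsim\sigma^2/\log(t+1)\gtrsim n\gamma\log(t+1)\gtrsim E .$$
This proves part 2 and completes the proof of Theorem 3.2. ∎

## 6. Conclusions and future work

Interval restrictions alone make correlations in a uniform matching decay over $O(\Delta\log\Delta)$ rows. This holds even on the convex graphs where the switch chain is exponentially slow, and it suffices for a quantitative central limit theorem.

Three questions remain. The first is whether the factor $\log^3\Delta$ in Theorem 3.1 can be removed. The second is to find the limits of $L/n$ and $\sigma^2/n$ for general bands more precisely than up to absolute factors. The third is to treat convex graphs when the algorithm does not visit the rows in their interval order, which the coupling uses essentially.

## 7. Appendix

### 7.1. Proof of Lemma 4.1

Consider the graph on the rows $i,\dots,n$ and the columns unused by at least one copy. It has one more column than it has rows. Let $Z(\cdots)$ count its perfect matchings after the listed vertices are deleted. Then
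$$Z_A=Z(b),\qquad Z_B=Z(a),\qquad \alpha_cZ_A=Z(b,c,i),\qquad \beta_cZ_B=Z(a,c,i).$$

Superpose a matching counted by $Z(b,c,i)$ with one counted by $Z(a)$. The result covers every vertex. It consists of doubled edges, cycles, and two disjoint paths whose ends are the columns $a,b,c$ and the row $i$.

A path from a row to a column has both end edges in the same matching, so $i$ is joined to $b$ or to $c$. Conversely, each such configuration arises from exactly $2^{\#\text{cycles}}$ pairs of matchings, where doubled edges are not counted as cycles.

Let $N_j$ count, with this weight, the configurations in which $i$ is joined to $j$. The same reasoning applies with $a$ and $b$ interchanged, so
$$Z(b,c,i)Z(a)=N_b+N_c,\qquad Z(a,c,i)Z(b)=N_a+N_c. \tag{7.1}$$
In a configuration counted by $N_a$ or $N_b$, let $P$ be the path starting at $i$ and $Q$ the path starting at $c$. For a row $x$ on either path, let $f(x)$ be the column that follows it. The two maps below only exchange tails of $P$ and $Q$, so they preserve the weight.

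*First inequality.* By (7.1), it suffices to prove $N_b\le N_a$.

Call a row $x$ of $Q$ a *record* if all later rows of $Q$ are larger than $x$. Let $z(x)$ be the last row along $P$ that is smaller than $x$. It exists because $P$ starts at the smallest row. Call a record $x$ *switchable* if $x$ is adjacent to $f(z(x))$ and $z(x)$ is adjacent to $f(x)$.

Suppose that $P$ ends at $b$ and $Q$ ends at $a$. Then the last row $x$ of $Q$ is a switchable record. Indeed, $f(x)=a$ is adjacent to all of $[i,x]$. The column $f(z(x))$ either equals $b$, where $d_b\ge d_a\ge x$, or has neighbors on both sides of $x$. In both cases it is adjacent to $x$.

Now let $x$ be the first switchable record, and put $z=z(x)$. Exchange the part of $P$ after $z$ with the part of $Q$ after $x$. The new path from $i$ ends at $a$.

To prove injectivity, note that every row in the exchanged tails is larger than $x$. The records $x'$ up to and including $x$ are therefore unchanged, and so are the rows $z(x')$. The record $x$ remains switchable.

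For an earlier record $x'$, the column $f(x')$ is unchanged, and $f(z(x'))$ changes only if $z(x')=z$. In that case $z<x'<x$. Both the old and the new column following $z$ are adjacent to $z$ and $x$, hence to $x'$. So $x'$ remains unswitchable. The new configuration thus determines $x$ and $z$, and the exchange can be undone.

*Second inequality.* Let $\mathcal E=\{j\in V\cup\{b\}:j\succeq b\}$, and delete all edges from row $i$ to columns outside $\mathcal E$. Identity (7.1) holds for the modified graph as well. The counts with row $i$ deleted are unchanged, while now $Z(b)=T_AZ_A$ and $Z(a)=T_BZ_B$. It therefore suffices to prove $N_a\le N_b$ for this graph.

Every column of $\mathcal E$ is adjacent to every row of $[i,d_b]$. Suppose that $P$ ends at $a$ and $Q$ ends at $b$. Let $x$ be the first row of $Q$ with $x\le d_b$ and $f(x)\in\mathcal E$. It exists because the last row of $Q$ qualifies.

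Since $f(i)\in\mathcal E$, the tails after $i$ and after $x$ can be exchanged. The new path from $i$ ends at $b$, and $x$ is still the first qualifying row on the path from $c$. The map is therefore injective. ∎

### 7.2. Proof of Proposition 4.4

Write $\omega_l=S_{i_l}$ and $y_l=|\xi|\,\|Y_l\|_3$, where $\xi$ is real and $|\xi|\le1/(1000K)$. Define
$$P_lf=\mathbb E[f(\omega_l)\mid\omega_{l-1}],\qquad Q_lf=\mathbb E[e^{\mathrm i\xi Y_l}f(\omega_l)\mid\omega_{l-1}].$$
By the Markov property, the characteristic function of $\sum_lY_l$ is $\varphi(\xi)=\mathbb E[Q_1\cdots Q_k1]$.

The operator $f\mapsto P_lf-\mathbb Ef$ has norm at most $\eta_0$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^{3/2}$ and $L^3$ is at most $2^{1/3}\eta_0^{2/3}$. Choose $\eta_0$ so that this equals $1/100$.

Given $\|f\|_3=1$, write $f=f'+f''$ with $f''=f\,\mathbb I\{|f|>10\}$. Then $\mathbb E|f''|\le1/100$, and so
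$$\|(Q_l-P_l)f\|_3\le10y_l+2\big\|P_l|f''|\big\|_3\le1/20 .$$

Starting from $g_k=0$, define recursively
$$F_l=(Q_l-P_l)(1+g_l),\qquad\lambda_l=1+\mathbb EF_l,\qquad\lambda_lg_{l-1}=P_lg_l+F_l-\mathbb EF_l .$$
Then $\mathbb Eg_l=0$ and $Q_l(1+g_l)=\lambda_l(1+g_{l-1})$, so $\varphi(\xi)=\prod_l\lambda_l$. With $x_l=\|g_l\|_3$,
$$|\lambda_l-1|\le y_l^2+x_ly_l,\qquad|\lambda_l|\,x_{l-1}\le x_l/100+2(y_l+x_l/20).$$
Backward induction gives $x_l\le1/100$, $|\lambda_l-1|\le1/2$ and $x_{l-1}\le x_l/2+4y_l$. In particular the recursion is well defined. By Minkowski's inequality, $\sum x_l^3\lesssim\sum y_l^3$.

The linear approximation to $g_l$ is $g_l^\circ=\mathrm i\xi\,\mathbb E[\sum_{l'>l}Y_{l'}\mid\omega_l]$. It satisfies
$$g^\circ_{l-1}=P_lg_l^\circ+\mathrm i\xi\,\mathbb E[Y_l\mid\omega_{l-1}].$$
By Hölder's inequality, $\|F_l-\mathrm i\xi\,\mathbb E[Y_l\mid\omega_{l-1}]\|_{3/2}\le y_l^2+x_ly_l$. Hence $z_l=\|g_l-g_l^\circ\|_{3/2}$ satisfies $z_{l-1}\le z_l/2+3(y_l^2+x_ly_l)$, and $\sum z_l^{3/2}\lesssim\sum y_l^3$.

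One more Taylor expansion gives
$$\log\lambda_l=-\tfrac12\xi^2\,\mathbb EY_l^2+\mathrm i\xi\,\mathbb E[Y_lg_l^\circ]+O(x_l^3+y_l^3+y_lz_l).$$
By the Markov property, the explicit terms sum to $-\xi^2v^2/2$. The errors sum to $O(\sum y_l^3)=O(Kv^2|\xi|^3)$. For $|\xi|\le T:=1/(C_1K)$, with $C_1$ a large absolute constant, it follows that
$$|\varphi(\xi)-e^{-\xi^2v^2/2}|\lesssim Kv^2|\xi|^3e^{-\xi^2v^2/4}.$$
Esseen's smoothing inequality now gives
$$\mathcal D\Big(\sum_lY_l\Big)\lesssim\int_{-T}^T\frac{|\varphi(\xi)-e^{-\xi^2v^2/2}|}{|\xi|}\,d\xi+\frac1{Tv}\lesssim\frac Kv. \qquad\blacksquare$$

### 7.3. Proof of Corollary 3.3

The argument is a truncation of the weights, as in [4]. Under either hypothesis, $\sigma\to\infty$ and $\mathcal D(\log\rho)\to0$. Put $N_\pm=Ne^{\pm\sqrt\sigma}$, and split $I_N/|\mathcal M(G)|=N^{-1}\sum_k\rho(\pi_k)$ into three parts.

- The terms with $\rho\le N_-$ contribute mean $\nu(\rho\le N_-)\to\Phi(x)$ and variance at most $N_-/N\to0$.
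- The terms with $N_-<\rho\le N_+$ contribute mean $\nu(N_-<\rho\le N_+)\to0$.
- A term with $\rho>N_+$ occurs with probability at most $N/N_+\to0$, since $\mathbb E_\mu\rho=1$. ∎
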